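\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb Z_N}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Resonance to random sparse rhythms in a ring trained by\\ spike timing dependent plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the differential Hebbian rule, a periodically driven ring of $N$ neurons learns only the autocorrelation of its activity. We ask whether this is enough to make it respond to the trained input more than to any other. The input is a random binary rhythm, with a pulse in each of $N$ time bins with probability $p\ge N^{-1/3}$, and it clamps the activity during training. The symmetric part of the rule is positive, weights are not clipped, autapses are removed and the mean weight is cancelled. We prove that if $p\le c/(\log N\log\log N)$ then, with high probability, the shifts of the rhythm and of its reversal are the only maximizers of the recurrent response among all patterns with as many pulses. This order is sharp: for $C/(\log N\log\log N)\le p\le 1/12$, a thresholded sum of a few sinusoids gets a larger response. Below the threshold we also find, up to small errors, the recurrent input produced by every pattern of comparable activity. When the asymmetric coefficient of the rule is less than half the symmetric one, this gives exact recall from every cue that is no larger than the rhythm and overlaps it sufficiently.
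\end{abstract}

A network that has learned a periodic stimulus should resonate to it. Aceituno \cite{A} proposed that spike timing dependent plasticity (STDP) produces such resonances, derived two self-consistency equations for a ring of neurons, and studied two solutions, a sinusoid and a single narrow pulse. Activity with many pulses per period was left open. It is there that learning becomes doubtful, because the learned weights depend only on the power spectrum of the activity and the phases are lost.

A small example shows the danger. Train a long ring on pulses at times $\{0,1,2,4\}$. The lags $1,2,3,4$ occur $2,2,1,1$ times, and these counts are the Hebbian weights. Summing the weights over its pairs of pulses, the trained rhythm scores $10$, and so does its reversal $\{0,2,3,4\}$. The evenly spaced pattern $\{0,1,2,3\}$, which was never presented, scores $11$. A similar effect appears in the simulations of Reich et al.\ \cite{R}, where a ring trained on a chirp replays evenly spaced bumps.

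We will show that for long random rhythms this failure begins at order $N/(\log N\log\log N)$ pulses per period. Below that density the ring acts as a template matcher on all sparse patterns at once. Above it, sinusoids win.

\section{Models}

We use the equations of \cite{A} with $N$ neurons and $N$ time bins per period. Functions are defined on $\Z$, and
\[
a*b(n)=\sum_j a(j)b(n-j),\qquad \tilde a(n)=a(-n),\qquad \nabla a(n)=\tfrac12\big(a(n+1)-a(n-1)\big).
\]
Neuron $n$ has input $u(t-n)$ and activity $x(t-n)$, and $w(j)$ is the weight from neuron $n+j$ to neuron $n$. The activity and the weights satisfy
\begin{equation}\label{eq:model}
x=f(u+w*x),\qquad w=\beta_S\Gamma+\beta_A\nabla\Gamma,\qquad \Gamma=x*\tilde x .
\end{equation}
Here $f$ is a step function, and the fixed numbers $\beta_S>0$ and $\beta_A\in\mathbb R$ come from the symmetric and asymmetric parts of the STDP window. As in \cite{R}, the training input is strong enough to clamp the activity and negative weights are not clipped.

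The \emph{rhythm} $x=\one_X$ has independent entries, equal to $1$ with probability $p=p(N)$. We write
\[
m=pN,\qquad \ell=\log(1/p).
\]
Its $2N$ \emph{copies} are $x_\sigma(n)=x(r\pm n)$, where $\sigma=(r,\pm)$. They all produce the same weights.

After training we freeze the weights and present a probe $y$. We remove the autapse $w(0)$ and let uniform inhibition cancel the mean $\bar w$ of the other $N-1$ weights. The net recurrent input and the \emph{response} are
\[
I_y(n)=\sum_{j\ne0}(w(j)-\bar w)\,y(n-j),\qquad R(y)=\ip{y}{I_y}.
\]
On binary probes with a given number of pulses, $R(y)$ differs from $\ip{y}{w*y}$ by a constant.

Throughout, ``with high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. In the proofs $C$ and $c$ are positive absolute constants, and $C_\epsilon$ may depend on $\epsilon$. The norm $\|\cdot\|$ is Euclidean and $\hat a(k)=\sum_n a(n)e^{-2\pi ikn/N}$.

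\section{Results}

Our positive results hold in the range
\begin{equation}\label{eq:range}
N^{-1/3}\le p\le \frac{c_0}{\log N\,\log\log N}.
\end{equation}
For a nonnegative probe define
\[
M_y(n)=\max\{\ip{y}{x_\sigma}:\ x_\sigma(n)=1\}.
\]
This is the best match between the probe and a copy of the rhythm with a pulse at $n$. The first theorem says that the synapses compute it, even for probes chosen with full knowledge of the weights.

\begin{theorem}[Template matching]\label{th:input}
For every $\delta>0$ there is $c_0=c_0(\delta,\beta_S,\beta_A)>0$ such that under \eqref{eq:range} the following holds w.h.p. For every $y:\Z\to[0,1]$ with $\sum y\le 2m$,
\[
\big|I_y-\beta_SM_y-\beta_A\nabla(M_y+my)\big|\le\delta m
\]
at all but at most $\delta m$ of the $N$ sites.
\end{theorem}

For a binary probe with $|X|$ pulses, let $\operatorname{dist}(y)=|X|-\max_\sigma\ip{y}{x_\sigma}$. It is the number of pulses that must be moved to reach a copy.

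\begin{theorem}[Resonance and its capacity]\label{th:res}
There are absolute constants $c_0,C_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] Under \eqref{eq:range}, w.h.p.\ $R(x)=(1+o(1))\beta_Sm^2$ and every binary $y$ with $|X|$ pulses satisfies
\[
R(x)-R(y)\ge\tfrac12\beta_S\,m\operatorname{dist}(y).
\]
In particular the copies are the only maximizers of the response.
\item[(ii)] If $C_0/(\log N\log\log N)\le p\le1/12$, then w.h.p.\ $R(y)>R(x)$ for a probe $y$ whose pulses are the $|X|$ highest points of a sum of $O(\log\log N)$ cosines.
\end{enumerate}
\end{theorem}

Finally we remove the stimulus and iterate the activity equation, $y\mapsto\one\{I_y>\beta_Sm/2\}$.

\begin{theorem}[Recall or silence]\label{th:rec}
Let $\vartheta=|\beta_A|/\beta_S<1/2$ and $\delta>0$. There is $c_0=c_0(\delta,\beta_S,\beta_A)>0$ such that under \eqref{eq:range} the following holds w.h.p.\ for every binary cue $y$ with at most $|X|$ pulses.
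\begin{enumerate}
\item[(i)] If $\ip{y}{x_\sigma}\ge(\frac12+\vartheta+\delta)m$, the iteration reaches $x_\sigma$ in $O(\log N)$ steps and stays there.
\item[(ii)] If $\ip{y}{x_\sigma}\le(\frac12-\vartheta-\delta)m$ for all $\sigma$, it reaches $0$ in $O(\log N)$ steps and stays there.
\end{enumerate}
\end{theorem}

Resonance to imprinted sinusoidal patterns was studied by Scarpetta, Zhaoping and Hertz \cite{SZH}, and the replay analysis in \cite{R} concerns a single bump. The classical results on capacity and basins of attraction \cite{MPRV,KP,TF} assume independent patterns. Here the $2N$ patterns are rearrangements of one sequence, and there are only $N$ distinct weights.

Recovering a sparse sequence from its autocorrelation is a phase retrieval problem. It is surveyed for the periodic case in \cite{BE}, and \cite{JOH} gives an algorithm for the aperiodic case with up to $N^{1/2-\epsilon}$ pulses. Theorem~\ref{th:res}(i) implies that in its range $\Gamma$ determines the binary rhythm up to copies. It asks for more than that, since the rhythm must also beat probes whose spectrum is entirely different, and it is these probes that set the capacity.

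\section{Derivation of the basic estimates}

Put $\xi=x-p$, $\xi_\sigma=x_\sigma-p$ and
\[
J=\xi*\tilde\xi-\|\xi\|^2\one_{\{0\}},\qquad \hat J=|\hat\xi|^2-\|\xi\|^2,\qquad \bar J=\frac{\sum J}{N-1}.
\]
The function $J$ is even and vanishes at $0$. Since $\Gamma-\xi*\tilde\xi$ is constant,
\begin{equation}\label{eq:I}
I_y=\beta_S\,J*y+\beta_A\nabla\big(J*y+\|\xi\|^2y\big)-\beta_S\bar J\,\big(\textstyle\sum y-y\big).
\end{equation}
The middle term is an antisymmetric operator applied to $y$. Hence, for binary $y$ with $|X|$ pulses,
\begin{equation}\label{eq:R}
R(y)=\beta_S\ip{y}{J*y}-\beta_S\bar J\,|X|(|X|-1).
\end{equation}

Call a real function $y$ \emph{admissible} if $\|y\|_1\le m$ and $\|y\|^2\le m$. Set
\[
o_\sigma=o_\sigma(y)=\ip{|y|}{x_\sigma},\qquad T(y)=\{\sigma:\ o_\sigma>m/\ell^4\}.
\]
The positive results rest on the following estimate, proved in Sections~\ref{sec:I} and~\ref{sec:II}.

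\begin{proposition}\label{prop}
For every $\delta>0$ there is $c_0>0$ such that under \eqref{eq:range}, w.h.p.\ every admissible $y$ satisfies
\[
\Big|\ip{y}{J*y}-\sum_{\sigma\in T(y)}\ip{y}{x_\sigma}^2\Big|\le\delta m^2.
\]
\end{proposition}

A union bound over probes is not enough for this, since there are as many probes as rhythms. We will instead approximate each part of the spectrum of $y$ by a member of a much smaller family. For the rest of this section assume only that $p\ge N^{-1/3}$ and $p\log N\to0$. In particular $\log\log N\le\ell$.

\begin{lemma}\label{lem:typ}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $|X|$ and $\|\xi\|^2$ equal $(1+o(1))m$, and $|\sum J|\le m\log N$. Thus $\bar J=o(1)$.
\item[(b)] $\ip{x_\sigma}{x_\tau}\le2pm$ whenever $\sigma\ne\tau$.
\item[(c)] $N^{-1}\sum_k|\hat\xi(k)|^2\,\one\{|\hat\xi(k)|^2>\ell m\}\le m/\ell^{11}$.
\item[(d)] $\|J*x-mx\|_\infty=o(m)$.
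\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Chebyshev's inequality and $\sum J=(\sum\xi)^2-\|\xi\|^2$. In (b) the sum is $\sum_nx(n)x(\pi n)$ for a permutation $\pi$ with at most two fixed points. The other terms split into three sums of independent Bernoulli variables of mean $p^2$. As $pm\ge N^{1/3}$, Bernstein's inequality and a union bound give (b). Bernstein's inequality also gives $\E|\hat\xi(k)|^{26}\le Cm^{13}$. So the left side of (c) has mean at most $Cm/\ell^{12}$, and Markov's inequality applies.

For (d) we use a standard consequence of Bernstein's inequality: for fixed $g_1,\dots,g_N$,
\begin{equation}\label{eq:max}
\E\max_n|\ip{\xi}{g_n}|\le C\sqrt{p\log N}\,\max_n\|g_n\|+C\log N\,\max_n\|g_n\|_\infty .
\end{equation}
By (a), $J*x=J*\xi+o(m)$. Now $J*\xi(n)$ is the sum of $\xi(a)\xi(b)\xi(c)$ over $a-b+c=n$ with $a\ne b$. The terms with $c=b$ give $\xi(n)(\|\xi\|^2-\xi(n)^2)=mx(n)+o(m)$.

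Colour the sites independently and uniformly with three colours, and let $\xi_1,\xi_2,\xi_3$ be the restrictions of $\xi$ to the colour classes. The terms with $a,b,c$ distinct sum to $27$ times the average over colourings of $\xi_1*g$, where $g=\tilde\xi_2*\xi_3$. For each colouring $\E\|g\|^2\le m^2$, and \eqref{eq:max}, conditionally on $\xi_3$, gives $\E\|g\|_\infty\le C\sqrt{m\log N}$. Using \eqref{eq:max} again,
\[
\E\|\xi_1*g\|_\infty\le Cm\sqrt{p\log N}+C\sqrt m\log^{3/2}N=o(m).
\]
The terms with $c=a$ sum to $9$ times the average of $\sum_a\xi_1(a)^2\xi_2(2a-n)$. This is linear in $\xi_2$ with coefficients at most $2$, so its expected maximum is at most $C\sqrt{m\log N}$. Markov's inequality finishes the proof.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:typ}. The copies are almost disjoint, so a probe can overlap only a few of them.

\begin{lemma}\label{lem:few}
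For admissible $y$ and any set $T$ of copies, $\sum_{\sigma\in T}o_\sigma\le\|y\|_1+|T|\sqrt{2p}\,m$. Hence for $\alpha\ge3\sqrt p$ at most $2/\alpha$ copies have $o_\sigma>\alpha m$. In particular $|T(y)|\le2\ell^4$.
\end{lemma}

\begin{proof}
The integer-valued function $v=\sum_{T}x_\sigma$ satisfies $v\le1+(v-1)_+$ and $\|(v-1)_+\|^2\le\sum v(v-1)\le2pm|T|^2$. Apply Cauchy--Schwarz.
\end{proof}

Our concentration inequality measures a function mostly on the pulses of the rhythm. Let $H(z)=\min(z^2,|z|)$ and
\[
\cH(F)=\sum_{n\in X}H(F(n))+p\|F\|^2,\qquad \|F\|_*^2=\sum_n(x(n)+p)F(n)^2 .
\]
Then $\cH(F)\le\|F\|_*^2\le2\|F\|^2$ and $\cH(F_1+F_2)\le4\cH(F_1)+4\cH(F_2)$. The next lemma combines decoupling with self-normalization in the manner of \cite{BT}.

\begin{lemma}\label{lem:self}
Fix real functions $\phi,G$ with $\phi(0)=0$ and numbers $t,\cE>0$, and let $F=\phi*\xi-G$. Outside an event of probability $2e^{-\cE}$, properties (a) and (b) imply
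\[
|\ip{\xi}{F}|\le\frac Ct\,\cH(tF)+Ct\,pm\|\phi\|^2+\frac{\cE}{t}.
\]
\end{lemma}

\begin{proof}
By scaling take $t=1$. For all real $z$ we have $e^{z-H(z)}\le1+z+z^2$. So a centred variable $Z$ satisfies $\E\exp(Z-H(Z)-\E Z^2)\le1$. For $S\subset\Z$ put $F_S=4\phi*(\xi\one_{S^c})-2G$. Condition on $\xi$ outside $S$ and apply this to the independent variables $\xi(n)F_S(n)$, $n\in S$. We obtain
\[
\E\exp\big(\ip{\xi\one_S}{F_S}-2\cH(F_S)\big)\le1 .
\]
Let $S$ be uniformly random. Then $\E_S\ip{\xi\one_S}{F_S}=\ip{\xi}{F}$, and Jensen's inequality gives
\[
\E\exp\big(\ip{\xi}{F}-2\E_S\cH(F_S)\big)\le1 .
\]
Moreover $F_S=2F+2\phi*(\varepsilon\xi)$, where $\varepsilon$ is a vector of independent signs. By (a), (b) and $\xi^2\le x+p^2$,
\[
\E_S\|\phi*(\varepsilon\xi)\|_*^2=\sum_{j\ne0}\phi(j)^2\sum_n(x(n)+p)\,\xi(n-j)^2\le Cpm\|\phi\|^2 .
\]
Apply Markov's inequality, and repeat the argument for $-F$.
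\end{proof}

To bound $\cH$ we use Maurey's sampling argument, as in the restricted isometry estimates of \cite{RV,HR}. We count samples without their order, which avoids a factor $\log N$. Write $\|F\|_W=N^{-1}\sum_k|\hat F(k)|$, and for integers $1\le s\le N$ set $\ell_s=\log(eN/s)$ and $\Delta_s=6\sqrt{\ell_s/s}$.

\begin{lemma}\label{lem:sample}
There is a deterministic family $\mathcal F_s$ with $\log|\mathcal F_s|\le Cs\ell_s$ such that every complex $F$ with $\|F\|_W\le1$ is within $\Delta_s$ of some member of $\mathcal F_s$ at all but at most $s$ points.
\end{lemma}

\begin{proof}
The function $F$ is a convex combination of the $4N$ functions $2i^ae^{2\pi ikn/N}$. Average $s$ independent samples from this combination. By Hoeffding's inequality, the error at a given point exceeds $\Delta_s$ with probability at most $4e^{-s\Delta_s^2/16}\le s/N$. Some outcome therefore has at most $s$ bad points. There are at most $\binom{4N+s-1}{s}\le(5eN/s)^s$ possible averages.
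\end{proof}

\begin{lemma}\label{lem:restr}
W.h.p., for every real $F$ and every $A>0$ with $A\ge\|F\|_W$,
\[
\cH(F)\le Cp\|F\|^2+CA^2\log^3(e+N/A^2).
\]
\end{lemma}

\begin{proof}
A fixed set $S$ has $|X\cap S|\le2p|S|+\cE$ with probability at least $1-e^{-\cE}$. Apply this with $\cE=Cs\ell_s$ to the sets $\{|F'|>2\Delta_s\}$, for all $F'\in\mathcal F_s$ and all powers of two $s\le N$. The union bound succeeds because $s\ell_s\ge\log N$. Approximating $F/A$ by Lemma~\ref{lem:sample} gives
\[
|X\cap\{|F|>3A\Delta_s\}|\le2p\,|\{|F|>A\Delta_s\}|+Cs\ell_s .
\]
We have $|F|\le A<3A\Delta_1$ and $\sqrt2\le\Delta_s/\Delta_{2s}\le2$, and the last $\Delta_s$ is $O(N^{-1/2})$. Sorting the points of $X$ by the size of $|F|$ yields
\[
\sum_{n\in X}H(F(n))\le CA^2+Cp\sum_sA^2\Delta_s^2\,|\{|F|>A\Delta_s\}|+C\sum_sH(A\Delta_s)\,s\ell_s .
\]
The first sum over $s$ is at most $C\|F\|^2$. In the second, the terms with $s\ge A^2$ are at most $CA^2\ell_s^2$, and there are $O(\log(e+N/A^2))$ of them. The terms with $s<A^2$ are at most $CA\sqrt s\,\ell_s^{3/2}$, and they sum to at most $CA^2\log^{3/2}(e+N/A^2)$.
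\end{proof}

\section{Probes I: Spectral Peaks and Sinusoids}\label{sec:I}

We first treat the frequencies at which $|\hat y|^2$ is well above $m$. Fix a small $\epsilon\in(0,1/10)$ and put
\[
L=\ell^{11},\qquad\lambda_j=L(1+\epsilon)^j,\qquad a_0=\lambda_0,\qquad a_j=\lambda_j-\lambda_{j-1}\quad(j\ge1).
\]
Since $|\hat y|^2\le m^2$, sums over $j$ are restricted to $\lambda_j<m$. A \emph{$j$-level set} of an admissible $y$ is a set $\Lambda=-\Lambda$ with
\[
\{|\hat y|^2>\lambda_{j+1}m\}\subset\Lambda\subset\{|\hat y|^2>\lambda_jm\}.
\]
By Parseval's identity $|\Lambda|\le N/\lambda_j$. Call $j$ \emph{low} if $\lambda_j\le p^{-1}\log^3N$, and \emph{high} otherwise.

\begin{lemma}\label{lem:level}
There are deterministic families $\mathcal L_j$ and $\mathcal L_{j,n}$ of symmetric sets of size at most $N/\lambda_j$ such that:
\begin{enumerate}
\item[(i)] For low $j$, $\log|\mathcal L_j|\le C_\epsilon\ell^2m/\lambda_j$, and every admissible $y$ has a $j$-level set in $\mathcal L_j$.
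\item[(ii)] $|\mathcal L_{j,n}|\le N^{2n}$, and every admissible $y$ has $j$-level sets in $\mathcal L_{j,n_j}$, for integers $n_j\ge0$ with
\[
\sum_ja_j(n_j+1)\le C\epsilon^{-2}\ell m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta_j=\frac\epsilon8\sqrt{\lambda_j/m}$. An approximation of $\hat y/m$ with error at most $\eta_j$ determines a $j$-level set: threshold its modulus midway between $\sqrt{\lambda_j/m}$ and $\sqrt{\lambda_{j+1}/m}$, and intersect the resulting set with its negative.

For (i), apply Lemma~\ref{lem:sample} to $\hat y/m$ with $s=\lceil C\epsilon^{-2}\ell m/\lambda_j\rceil\le N$. For low $j$ we have $m/\lambda_j\ge\max(N^{1/4},p^5N)$. So $\ell_s\le6\ell$ and $\Delta_s\le\eta_j$. Correct the thresholded set at the at most $s$ bad frequencies, which multiplies the number of possibilities by at most $e^{s\ell_s}$.

For (ii) we use an entropy decrement of the kind that proves Chang's lemma \cite{Ch,Lee}, with one run serving all levels. On $\Z\times\{+,-\}$ define the probability measure
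\[
\mu(n,\pm)=\frac{(\pm y(n))_+}{m}+\frac{1-\|y\|_1/m}{2N},
\]
and let $\nu_0$ be uniform. By Jensen's inequality the relative entropy satisfies
\[
D(\mu\|\nu_0)\le\log\big(2N\textstyle\sum\mu^2\big)\le\log(4/p+2)\le2\ell .
\]
Consider the $4N$ tests $g(n,\pm)=\pm\Re(i^ae^{-2\pi ikn/N})$. Their $\mu$-averages are the real and imaginary parts of $\pm\hat y(k)/m$. Given $\nu_r$, choose a test $g$ that maximizes $\gamma_r=\mu(g)-\nu_r(g)$, and stop if $\gamma_r=0$. Otherwise let $\gamma'$ be the power of two in $(\gamma_r/2,\gamma_r]$ and put $\nu_{r+1}\propto\nu_re^{\gamma'g}$. Hoeffding's lemma gives
\[
D(\mu\|\nu_r)-D(\mu\|\nu_{r+1})=\gamma'\mu(g)-\log\nu_r(e^{\gamma'g})\ge\gamma'\gamma_r-\gamma'^2/2\ge\gamma_r^2/4 .
\]
Hence $\sum_r\gamma_r^2\le8\ell$.

Let $n_j$ be the first $r$ with $\gamma_r\le\eta_j/2$. Then $\nu_{n_j}$ determines a $j$-level set. Each earlier step has $1/N<\gamma_r\le2$, so it is one of at most $N^2$ choices of $(g,\gamma')$. Finally, $r<n_j$ implies $\lambda_j<256\,\epsilon^{-2}m\gamma_r^2$. Exchanging the sums over $r$ and $j$ gives $\sum_ja_jn_j\le256\,\epsilon^{-2}m\sum_r\gamma_r^2$, while $\sum_ja_j\le m$.
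\end{proof}

Let $P_\Lambda$ be the projection onto the frequencies in a symmetric set $\Lambda$ with $|\Lambda|\le N/\lambda$, and write
\[
Q_\Lambda=\frac1N\sum_{k\in\Lambda}\hat J(k)=\|P_\Lambda\xi\|^2-\frac{|\Lambda|}{N}\|\xi\|^2,\qquad B=\|P_\Lambda\xi\|^2+p|\Lambda|\le|Q_\Lambda|+3p|\Lambda| .
\]
We have $Q_\Lambda=\ip{\xi}{F}$ for $F=P_\Lambda\xi-\frac{|\Lambda|}N\xi=\phi*\xi$, where $\phi(0)=0$ and $m\|\phi\|^2\le p|\Lambda|$. Also $\|P_\Lambda\xi\|_W^2\le B/\lambda$ and $\|\frac{|\Lambda|}N\xi\|^2\le2B/\lambda$. For any $A_0>0$, apply Lemma~\ref{lem:restr} to $tP_\Lambda\xi$ with $A^2=t^2B/\lambda+A_0^2$. Lemma~\ref{lem:self} then gives
\begin{equation}\label{eq:Q}
|Q_\Lambda|\le Ct\Big(p+\frac\kappa\lambda\Big)B+\frac{C\kappa A_0^2+\cE}{t},\qquad\kappa=\log^3(e+N/A_0^2).
\end{equation}

For low $j$ and $\Lambda\in\mathcal L_j$, take $t=\ell^5$, $A_0^2=m/(\lambda_j\ell)$ and $\cE=C_\epsilon\ell^2m/\lambda_j$. Then $\kappa\le C\ell^3$. For high $j$ and $\Lambda\in\mathcal L_{j,n}$, take $t=\epsilon/p$, $A_0=1/\log N$ and $\cE=3(n+1)\log N$. Then $\kappa/\lambda_j\le Cp$. The failure probabilities, summed over all $j$, $n$ and $\Lambda$, are $o(1)$. Absorbing the multiple of $|Q_\Lambda|$ on the right of \eqref{eq:Q}, we find that w.h.p.
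\begin{align}
|Q_\Lambda|&\le C_\epsilon\,\ell^{-3}m/\lambda_j&&(j\text{ low},\ \Lambda\in\mathcal L_j),\label{eq:low}\\
|Q_\Lambda|&\le C\epsilon p|\Lambda|+C\epsilon^{-1}p(n+1)\log N&&(j\text{ high},\ \Lambda\in\mathcal L_{j,n}).\label{eq:high}
\end{align}

Given an admissible $y$, choose level sets $\Lambda_j$ from Lemma~\ref{lem:level}(i) for low $j$ and from (ii) for high $j$. They are nested by definition, so
\[
0\le|\hat y|^2\one_{\Lambda_0}-m\sum_ja_j\one_{\Lambda_j}\le2\epsilon|\hat y|^2 .
\]
In particular $m\sum_ja_j\,p|\Lambda_j|\le m^2$. There are $O(\ell/\epsilon)$ low indices, and $|\hat J|\le\hat J+2\|\xi\|^2$. Summing \eqref{eq:low} and \eqref{eq:high} with weights $ma_j$ therefore gives
\begin{equation}\label{eq:peaks}
\Big|\frac1N\sum_{k\in\Lambda_0}\hat J|\hat y|^2\Big|\le2\epsilon\,|\ip{y}{J*y}|+\big(C\epsilon+C\epsilon^{-3}\,p\ell\log N+o(1)\big)m^2 .
\end{equation}
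The term $p\ell\log N$ is the source of the upper limit in \eqref{eq:range}. Sinusoids show that it cannot be removed.

\begin{proof}[Proof of Theorem~\ref{th:res}(ii)]
We find large Fourier coefficients by the method of Salem and Zygmund \cite{SZ}. Let $v=Np(1-p)$, and for $0<k<N/2$ put $U_k=\exp\big(\sqrt{\log N/v}\,\Re\hat\xi(k)\big)$. For $|\theta(n)|\le1$,
\[
\log\E e^{\ip{\theta}{\xi}}=\tfrac12p(1-p)\|\theta\|^2+O\big(p\textstyle\sum|\theta|^3\big).
\]
So $\E U_k\sim N^{1/4}$, $\E U_k^2\sim N$ and $\E U_kU_l\sim N^{1/2}$, uniformly in $k\ne l$. By the inequalities of Chebyshev and Markov, w.h.p.\ $\sum U_k\ge N^{5/4}/3$ and $\sum U_k^2\le N^{2.1}$. By Cauchy--Schwarz, at least $cN^{0.4}$ frequencies then have $U_k>N^{1/5}$, and hence $|\hat\xi(k)|^2\ge v\log N/25$.

Choose $q=\lfloor\log_6(1/(2p))\rfloor$ of them, $k_1,\dots,k_q$. Note that $c\ell\le q\le C\log\log N$. By the pigeonhole principle, at least $N/6^q\ge2m$ sites $n$ have every $k_in/N$ within $1/6$ of an integer. At these sites $\sum_i\cos(2\pi k_in/N)\ge q/2$. W.h.p.\ $m/2\le|X|\le2m$. Let $y$ mark the $|X|$ sites where this sum is largest. Then $\sum_i\Re\hat y(k_i)\ge q|X|/2$, so $\sum_i|\hat y(k_i)|^2\ge q|X|^2/4$ and
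\[
\|\xi*y\|^2\ge c\,(p\ell\log N)\,m^2 .
\]

By \eqref{eq:R}, $R(y)-R(x)=\beta_S(\|\xi*y\|^2-\|\xi*x\|^2)$. If $p\log N\le(\log\log N)^{-1/2}$, Lemma~\ref{lem:typ} gives $\|\xi*x\|^2=(2+o(1))m^2$. Since $p\ell\log N\ge C_0/2$, a large $C_0$ suffices. For larger $p$ we have $p\ell\log N\to\infty$, and the claim follows from $\E\|\xi*x\|^2\le Cm^2$ and Markov's inequality.
\end{proof}

\section{Probes II: Flat Spectrum and Binary Templates}\label{sec:II}

The copies of the rhythm appear in the remaining frequencies. We show that w.h.p., for all admissible $y$ and with $T=T(y)$,
\begin{equation}\label{eq:flat}
\frac1N\sum_{k\notin\Lambda_0}\hat J|\hat y|^2=\sum_{\sigma\in T}\ip{y}{x_\sigma}^2+O(m^2/\ell).
\end{equation}
The idea is to replace $y$ by two small random samples. Apart from a part due to large overlaps, which we subtract, the resulting field is not concentrated on $X$. It also has a short description, so Lemma~\ref{lem:self} shows that it hardly correlates with $\xi$.

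\paragraph{The subtracted part.}
Let $\hat\chi=1-\one_{\Lambda_0}$ and define
\[
\rho_+=\xi*\tilde y,\qquad\rho_-=\xi*y,\qquad g_\pm=\chi*\rho_\pm,\qquad V=\chi*\xi*y*\tilde y .
\]
For $\sigma=(r,\pm)$ write $\rho_\sigma=\rho_\pm(r)=\ip{y}{\xi_\sigma}$ and $g_\sigma=g_\pm(r)$. Outside $\Lambda_0$ we have $|\hat y|^2\le2Lm$. Lemma~\ref{lem:typ}(c) therefore gives
\begin{equation}\label{eq:norms}
\|g_\pm\|^2\le2\ell m^2,\qquad\|V\|^2\le4L\ell m^3,\qquad\|V\|_W^2\le\|g_+\|^2\|y\|^2\le2\ell m^3 .
\end{equation}
By \eqref{eq:low}, $\|P_{\Lambda_0}\xi\|^2\le Cm/L$. So $|g_\sigma-\rho_\sigma|\le\|P_{\Lambda_0}\xi\|\,\|y\|\le Cm/\sqrt L$.

Put $b_\sigma=b_\pm(r)=\lfloor g_\sigma\rfloor$ for $\sigma\in T$, and $b_\sigma=0$ otherwise. Lemma~\ref{lem:few} and $|\rho_\sigma-\ip{y}{x_\sigma}|\le pm$ give
\begin{equation}\label{eq:b}
\sum_\sigma|b_\sigma|\le3m,\qquad\sum_\sigma b_\sigma\rho_\sigma=\sum_{\sigma\in T}\ip{y}{x_\sigma}^2+O(m^2/\ell).
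\end{equation}

\paragraph{Sampling.}
Consider the random function that equals $m\operatorname{sign}(y(a))\one_{\{a\}}$ with probability $|y(a)|/m$ for each $a$, and equals zero with the remaining probability. Let $y_1,y_2$ be independent averages of $s=\lceil m/\ell^7\rceil$ independent draws each, and let $\E'$ average over the draws. The errors $e_i=y_i-y$ are centred, with covariance matrices at most $\ell^7\operatorname{diag}|y|$. Set
\[
\psi=\chi*y_1*\tilde y_2,\qquad\phi=\psi-\psi(0)\one_{\{0\}},\qquad G=y_1*b_++\tilde y_2*b_-,\qquad F=\phi*\xi-G .
\]
By independence,
\begin{equation}\label{eq:mean}
\E'\ip{\xi}{F}=\frac1N\sum_{k\notin\Lambda_0}\hat J|\hat y|^2-\sum_\sigma b_\sigma\rho_\sigma .
\end{equation}

The pair $(\phi,G)$ is determined by a set in $\mathcal L_0$, two multisets of $s$ symbols out of $2N+1$, and at most $2\ell^4$ indices $\sigma$ carrying integers of size at most $3m$. It thus lies in a deterministic family of logarithmic size at most
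\[
C_\epsilon m/\ell^9+Cs\ell+C\ell^4\log N\le Cm/\ell^6 .
\]
Apply Lemma~\ref{lem:self} to this whole family, with $\cE=Cm/\ell^6$ and $t=1/(\ell^5m)$. W.h.p., for every admissible $y$ and every outcome of the draws,
\begin{equation}\label{eq:F}
|\ip{\xi}{F}|\le\frac Ct\cH(tV)+Ct\|F-V\|_*^2+Ct\,pm\|\phi\|^2+\frac{Cm^2}{\ell}.
\end{equation}

\paragraph{The three error terms.}
Use Lemma~\ref{lem:restr} with $A^2=2t^2\ell m^3=2m/\ell^9$. By \eqref{eq:norms}, the first term of \eqref{eq:F} is at most $Ctm^3(p\ell^{12}+\ell^4)\le Cm^2/\ell$.

Outside $\Lambda_0$ we have $\E'|\hat y_i|^2\le3Lm$. Hence $\E'\|\phi\|^2\le9L^2m^2$, and the third term has mean $O(p\ell^{17}m^2)=o(m^2/\ell)$.

For the second term, expand
\[
F-V=-\psi(0)\xi-y*b_+-\tilde y*b_-+e_1*(g_+-b_+)+\tilde e_2*(g_--b_-)+e_1*\tilde e_2*\chi*\xi .
\]
The mean of $\psi(0)$ is $\ip{y}{\chi*y}\in[0,m]$. Since $\|y\|_\infty\le\sqrt m$ and $\|\chi\|\le1$, its variance is at most $2\ell^7m^{3/2}+\ell^{14}m$. Together with \eqref{eq:b}, this shows that the first three summands have $\E'\|\cdot\|_*^2\le Cm^3$.

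By the covariance bound, the next two summands contribute at most
\[
\ell^7\sum_\sigma(o_\sigma+pm)(g_\sigma-b_\sigma)^2\le\ell^7\Big(\frac{2m}{\ell^4}\cdot4\ell m^2+2m|T|\Big)\le C\ell^4m^3 .
\]
Here we used $o_\sigma\le m/\ell^4$ outside $T$ and $|g_\sigma-b_\sigma|\le1$ on $T$.

The covariance of $e_1\otimes e_2$ is the tensor product of the two covariances. So the last summand contributes at most
\[
\ell^{14}\,\|\chi*\xi\|^2\,\max_r\sum_a|y(a)|\big(o_{(r-a,+)}+pm\big).
\]
By Lemma~\ref{lem:few}, at most $p^{-1/2}$ copies have $o_\sigma>3\sqrt p\,m$. The maximum is thus at most $4\sqrt p\,m^2+p^{-1/2}m^{3/2}\le5\sqrt p\,m^2$, because $p^3N\ge1$. This contribution is $o(m^3)$.

Altogether $t\,\E'\|F-V\|_*^2\le Cm^2/\ell$. Averaging \eqref{eq:F} over the draws and using \eqref{eq:mean} and \eqref{eq:b} proves \eqref{eq:flat}.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\Sigma=\sum_{T(y)}\ip{y}{x_\sigma}^2$, which is at most $2m^2$ by Lemma~\ref{lem:few}. Under \eqref{eq:range}, $p\ell\log N\le2c_0$ for large $N$. Adding \eqref{eq:peaks} and \eqref{eq:flat} gives
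\[
(1-2\epsilon)\,|\ip{y}{J*y}-\Sigma|\le\big(C\epsilon+C\epsilon^{-3}c_0+o(1)\big)m^2 .
\]
Choose $\epsilon$ small in terms of $\delta$, and then $c_0$ small in terms of $\epsilon$.
\end{proof}

\section{Template matching, resonance and recall}

In this section we assume the conclusion of Proposition~\ref{prop} with a small accuracy $\eta$, to be chosen in each proof.

\begin{proof}[Proof of Theorem~\ref{th:input}]
Let $y,z$ be admissible and let $T'=T(y)\cup T(z)$. The functions $(y\pm z)/2$ are admissible, and $T((y\pm z)/2)\subset T'$. By Lemma~\ref{lem:few}, every admissible function has $\sum_{T'}o_\sigma\le2m$. So enlarging the sum in Proposition~\ref{prop} to $T'$ changes it by at most $2m^2/\ell^4$. Polarize, and then discard the terms outside $T(y)$ at the same cost. This gives
\[
|\ip{z}{J*y-S_y}|\le3\eta m^2,\qquad S_y=\sum_{\sigma\in T(y)}\ip{y}{x_\sigma}\,x_\sigma .
\]

Now let $y$ be as in the theorem, so that $y/2$ is admissible. Then $|J*y-2S_{y/2}|\le3\sqrt\eta\,m$ at all but $3\sqrt\eta\,m$ sites. Otherwise we could take for $z$ the sign of this difference on $\lceil3\sqrt\eta\,m\rceil$ bad sites and contradict the last display.

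At a site that belongs to at most one copy in $T(y/2)$, we have $|2S_{y/2}-M_y|\le2m/\ell^4$. By Lemma~\ref{lem:typ}(b) there are only $O(\ell^8pm)=o(m)$ other sites. Insert these bounds in \eqref{eq:I}, where $\nabla$ at most triples the number of exceptional sites, and take $\eta$ small.
\end{proof}

Exact statements need an error bound proportional to the size of a perturbation. We obtain it by superposing random shifts of the perturbation.

\begin{lemma}\label{lem:small}
Let $1\le h\le m$, and let $d,d'$ take values in $[-1,1]$ with $\|d\|_1,\|d'\|_1\le h$. Then
\[
|\ip{d'}{J*d}|\le C\big(\eta+\sqrt{h/m}\big)hm .
\]
\end{lemma}

\begin{proof}
By polarization assume $d'=d$. Let $y$ be a sum of $r=\lfloor m/h\rfloor$ shifts of $d$, with independent uniform shifts and signs, and let $\E'$ average over these. Then $\|y\|_1\le m$, $\E'\|y\|^2\le m$ and $\E'\ip{y}{J*y}=r\ip{d}{J*d}$.

Put $K=\max(1,\|y\|/\sqrt m)$ and $\rho^*=\max_\sigma|\ip{y}{\xi_\sigma}|$. Proposition~\ref{prop} and Lemma~\ref{lem:few}, applied to $y/K$, give $|\ip{y}{J*y}|\le2\eta K^2m^2+2Km\rho^*$. As $\E'K^2\le2$,
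\begin{equation}\label{eq:pad}
r\,|\ip{d}{J*d}|\le4\eta m^2+3m\,\big(\E'(\rho^*)^4\big)^{1/4}.
\end{equation}
The trivial bound $\rho^*\le m$ already shows that $D=\|\xi*d\|^2\le Chm$. Each $\ip{y}{\xi_\sigma}$ is a sum of $r$ independent symmetric variables, bounded by $h$ and of variance $D/N$. Summing fourth moments over the $2N$ copies,
\[
\E'(\rho^*)^4\le2rh^2D+6r^2D^2/N\le C(h^2m^2+m^4/N).
\]
Substitute this in \eqref{eq:pad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:res}(i)]
Lemma~\ref{lem:typ} gives $\ip{x}{J*x}=(1+o(1))m^2$, and \eqref{eq:R} gives the value of $R(x)$. Let $h=\operatorname{dist}(y)$. By Proposition~\ref{prop} and Lemma~\ref{lem:few} for $y/2$,
\[
\ip{y}{J*y}\le(|X|-h)(1+o(1))m+4\eta m^2 .
\]
Thus $R(x)-R(y)\ge\beta_S(mh-5\eta m^2)$, which is enough when $h\ge10\eta m$.

Suppose $1\le h<10\eta m$. The response is invariant under shifts and reversal, so we may assume that $y=x+d$, where $d$ removes $h$ pulses and adds $h$ others. Lemmas~\ref{lem:typ}(d) and~\ref{lem:small} give
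\[
\frac{R(x)-R(y)}{\beta_S}=-2\ip{d}{J*x}-\ip{d}{J*d}\ge\big(2-o(1)-C\sqrt\eta\big)mh .
\]
A small absolute $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rec}]
Since $0\le M_y+my\le(2+o(1))m$, the gradient term in Theorem~\ref{th:input} has size at most $(\vartheta+o(1))\beta_Sm$. In case (i), $M_y\ge(\frac12+\vartheta+\delta)m$ on the pulses of $x_\sigma$. At the other sites $M_y\le(\frac12-\vartheta-\delta+o(1))m$, by Lemma~\ref{lem:typ}(b). In case (ii) the latter bound holds everywhere. Let $y_*=x_\sigma$ in case (i) and $y_*=0$ in case (ii). If $c_0$ is small, Theorem~\ref{th:input} shows that the first iterate differs from $y_*$ at no more than $\eta m$ sites.

Now let $y=y_*+d$ be any binary state with $h\le\eta m$ errors. By \eqref{eq:I} and Lemma~\ref{lem:typ}, uniformly over sites,
\[
\frac{I_y}{\beta_S}=my_*+\frac{\beta_A}{\beta_S}\,m\nabla(y_*+y)+\Big(1+\frac{\beta_A}{\beta_S}\nabla\Big)(J*d)+o(m).
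\]
The sum of the first two terms lies on the correct side of $m/2$, with margin $2\gamma m$, where $\gamma=\frac12(\frac12-\vartheta)$. So $y_*$ is a fixed point. Moreover, an error at $n$ in the next iterate requires $|J*d|>\gamma m$ at one of $n-1$, $n$, $n+1$.

Suppose $h\ge1$ and at least $h/6$ sites have $|J*d|>\gamma m$. Let $d'$ be the sign of $J*d$ on $\lceil h/6\rceil$ of them. Then $\ip{d'}{J*d}>\gamma hm/6$, which contradicts Lemma~\ref{lem:small} when $\eta$ is small. The number of errors is therefore at least halved at every step.
\end{proof}

\section{Discussion}

The two solutions studied in \cite{A}, sparse pulses and sinusoids, turn out to compete inside the same learned network. A random rhythm has many frequencies with power of order $m\log N$, and a probe of density $p$ can align with about $\log(1/p)$ of them. This earns it a response of order $m^2p\log(1/p)\log N$, against $m^2$ for the rhythm. Proposition~\ref{prop} shows that no other kind of probe becomes dangerous at a lower order of density. The product $\log N\log\log N$ also occurs in Talagrand's work on random sets of characters \cite{Ta}. Uniform bounds for random convolutions of sparse vectors are known when the generating sequence is dense and subgaussian \cite{KMR}. Our generator is as sparse as the probes, and this creates the overlap term that carries the memory.

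The usual signal-to-noise test does not see the transition. For $\vartheta<1/2$, Lemma~\ref{lem:typ} makes the rhythm a fixed point whenever $N^{-1/3}\le p=o(1/\log N)$. There is thus a range of densities in which the ring sustains the trained rhythm and yet responds more to a pattern it never received. The model also predicts one confusion that no asymmetry of the window removes: the rhythm with its intervals in reverse order gets exactly the same response.

The results are asymptotic, and some of our error terms decay only like $1/\log(1/p)$. The constants in the two parts of Theorem~\ref{th:res} do not match, and we have not treated $p<N^{-1/3}$. We assumed circulant weights learned under a clamping input. Clipping negative weights, as in \cite{A}, would favour consecutive pulses and is not covered. Theorems~\ref{th:input} and~\ref{th:res} allow any fixed asymmetry, including the regime $\beta_A\gg\beta_S$ emphasized in \cite{A}, whereas Theorem~\ref{th:rec} needs $|\beta_A|<\beta_S/2$.

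\end{document}
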